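\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\dual}[1]{\left\langle #1\right\rangle}
\newcommand{\nm}[1]{\left\lVert #1\right\rVert}
\newcommand{\E}{\mathcal E}
\newcommand{\wh}{\widehat}

\title{\Large\bf A short energy proof for the continuous models of the inertial corrected primal-dual proximal splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo (arXiv:2405.14098) associated two ordinary differential equations (ODEs) with Valkonen's inertial corrected primal-dual proximal splitting (IC-PDPS) and found a nonincreasing Lyapunov function for each. We prove both statements by one short argument. After a dilation, the Lyapunov function is the sum of a kinetic and a potential energy. It cannot increase because the potential is a difference quotient of a convex function. We also solve the parameter equation of the intrinsic model in closed form. This replaces a nonlinear comparison argument and identifies the initial values for which the previously stated growth bound is true.
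\end{abstract}

\section{Introduction}
Consider the saddle-point problem
\begin{equation}\label{eq:minmax}
\min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y):=G(x)+\dual{Kx,y}-F^*(y)
\end{equation}
on real Hilbert spaces $X$ and $Y$, with $K:X\to Y$ linear and bounded. We assume that $G$ and $F^*$ are continuously differentiable, and that $G-\frac\gamma2\nm\cdot^2$ and $F^*-\frac\rho2\nm\cdot^2$ are convex for given $\gamma,\rho\geq0$. The saddle points are the zeros of
\[
H(u):=\begin{pmatrix}\nabla G(x)+K^*y\\ \nabla F^*(y)-Kx\end{pmatrix},\qquad u=(x,y)\in U:=X\times Y.
\]
We fix one of them, $\wh u=(\wh x,\wh y)$.

\subsection{Literature review}
Valkonen \cite{Val} designed IC-PDPS to solve \eqref{eq:minmax} with nonergodic rates. In the spirit of the ODE for Nesterov's method \cite{SBC}, Luo \cite{Luo} derived two continuous models of this algorithm, the \emph{rescaled} and the \emph{intrinsic} IC-PDPS ODE. The main theorem \cite[Theorem 4.1]{Luo} says that a Lyapunov function $\E$ does not increase along the rescaled model. A second theorem \cite[Theorem 5.1]{Luo} transfers this to the intrinsic model and estimates the resulting rate. We know of no other proof of these theorems. Energies of the same kind are used for related primal-dual flows in \cite{CM,HF,LuoAPDG}.

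The method closest to ours is the use of \emph{dilated coordinates}, due to Suh, Roh and Ryu \cite{SRR} in unconstrained minimization. Chakrabarti and Baranwal \cite[Section III]{CB} apply the dilation $t^2(u-\wh u)$ to a primal-dual flow with damping $3/t$. They construct a mechanical Lagrangian, compute its Hamiltonian, divide by $t$ and differentiate. We borrow the dilation from these works. The identity behind it, which expresses the trajectory as a weighted average of an auxiliary variable, is familiar from \cite{KBB}. The view of different accelerated flows as one curve run at different speeds comes from \cite{WWJ} and is also used in \cite{Luo}.

\subsection{Motivation}
The proof in \cite{Luo} expands $\E'$ into four terms, inserts the equations, regroups, and treats two cross terms separately. The intrinsic model then needs a time transformation and a comparison principle. We look for variables in which these calculations are unnecessary. The choice that works is to let the weight $\theta$ of the gap in $\E$ serve also as the dilation factor and as the clock.

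\subsection{Notation}
For a self-adjoint $T\geq0$, put $\nm w_T^2:=\dual{Tw,w}$. A subscript $0$ on a function of time denotes its initial value. As in \cite{Luo,Val}, we use the shifted Lagrangian
\[
\wh{\mathcal L}(x,y):=\mathcal L(x,y)-\frac\gamma2\nm{x-\wh x}^2+\frac\rho2\nm{y-\wh y}^2,
\]
which is convex in $x$ and concave in $y$, and the operators
\[
\Gamma:=\begin{pmatrix}\gamma I&K^*\\-K&\rho I\end{pmatrix},\qquad
D:=\tfrac12(\Gamma+\Gamma^*)=\operatorname{diag}(\gamma I,\rho I).
\]

\subsection{Main contribution}
Our main contribution is the proof of Theorem~\ref{thm:main}, which contains \cite[Theorem 4.1]{Luo} and the Lyapunov estimate of \cite[Theorem 5.1]{Luo}. It consists of one substitution and one inner product. Like the original proof, it rests on convexity and on the skew-symmetry of the coupling. However, the cross terms do not arise, and the second model needs no separate argument. Compared with the method of \cite{CB}, it needs no variational formulation and no rescaling of a Hamiltonian, and it treats all $\gamma,\rho\geq0$ together. No result from the literature is used.

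Two accompanying claims in \cite{Luo} need correction. The growth bound in \cite[Theorem 5.1]{Luo} fails for some initial values. Theorem~\ref{thm:theta} replaces it by an exact formula and recovers it whenever it is true. Also, the introduction of \cite{Luo} states the monotonicity of $\E$ with $\mathcal L$ in place of $\wh{\mathcal L}$. That version is false, but the convergence rate drawn from it is true (Corollary~\ref{cor:gap}).

\subsection{Organization}
Section~\ref{sec:main} states the models and gives the whole proof of the main theorem. Sections~\ref{sec:res} and \ref{sec:int} work out the rates for the two models, and Section~\ref{sec:end} concludes. Appendix~\ref{app} shortens the step size estimate that \cite{Luo} uses in deriving the ODEs.

\section{A Common Framework for the Two Models}\label{sec:main}
\subsection{The continuous models}
The unknowns are $u=(x,y)$, an auxiliary variable $z=(\zeta,\eta)$, and positive parameters $\theta,\phi,\psi$. With $\Upsilon:=\operatorname{diag}(\phi I,\psi I)$, consider
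\begin{equation}\label{eq:ode}
\left\{
\begin{aligned}
\theta u'&=\beta\,(z-u),&\qquad \theta'&=\beta,\\
\Upsilon z'&=\beta\,[\Gamma(u-z)-H(u)],&\Upsilon'&=2\beta D,
\end{aligned}
\right.
\end{equation}
where $\beta\geq0$ is a function of time. In components, the equation for $z$ is
\[
\phi\zeta'=\beta[\gamma(x-\zeta)-\nabla G(x)-K^*\eta],\qquad
\psi\eta'=\beta[\rho(y-\eta)-\nabla F^*(y)+K\zeta].
\]
The choice $\beta=\theta$ is the rescaled IC-PDPS ODE \cite[Section 4]{Luo}. The choice $\beta=\sqrt{\phi\psi}$ is the intrinsic IC-PDPS ODE \cite[Section 5.1]{Luo}.

\subsection{Lyapunov analysis}
The Lyapunov function of \cite{Luo} is
\begin{equation}\label{eq:E}
\E:=\theta\,\big[\wh{\mathcal L}(x,\wh y)-\wh{\mathcal L}(\wh x,y)\big]+\frac12\nm{z-\wh u}_\Upsilon^2 .
\end{equation}

\begin{thm}\label{thm:main}
Along every $C^1$ solution of \eqref{eq:ode} we have $\E'\leq0$. In particular, $\E(t)\leq\E_0$ for all $t\geq0$.
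\end{thm}

\begin{proof}
Write the bracket in \eqref{eq:E} as $f(u-\wh u)$. The function $f$ is convex, $f(0)=0$, and
\begin{equation}\label{eq:grad}
\nabla f(u-\wh u)=
\begin{pmatrix}\nabla G(x)+K^*\wh y-\gamma(x-\wh x)\\ \nabla F^*(y)-K\wh x-\rho(y-\wh y)\end{pmatrix}
=H(u)-\Gamma(u-\wh u).
\end{equation}
The potential $V(\theta,q):=\theta f(q/\theta)$ is the difference quotient of $f$ at $0$ in the direction $q$ with step $1/\theta$. By convexity, it is nonincreasing in $\theta$.

Put $q:=\theta(u-\wh u)$ and $w:=z-\wh u$. Then $\E=V(\theta,q)+\frac12\nm w_\Upsilon^2$ and $\nabla_qV=\nabla f(u-\wh u)$, so the equations for $u$ and $z$ become
\begin{equation}\label{eq:newton}
q'=\beta w,\qquad \Upsilon w'+\beta\Gamma w=-\beta\,\nabla_qV .
\end{equation}
Pair the second equation with $w$. Since $\Upsilon'=\beta(\Gamma+\Gamma^*)$, this gives
\[
\Big(\frac12\nm w_\Upsilon^2\Big)'=-\dual{\nabla_qV,q'} .
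\]
By the chain rule, $\E'=\beta\,\partial_\theta V\leq0$.
\end{proof}

\begin{rem}
If $\beta>0$ and dots denote derivatives with respect to $\theta$, then \eqref{eq:newton} is Newton's equation
\[
\Upsilon\ddot q+\Gamma\dot q+\nabla_qV(\theta,q)=0,
\]
and $\E$ is its mechanical energy. The coupling $K$ is a gyroscopic force and does no work. The friction $D$ offsets the growth of the mass $\Upsilon$. Thus the energy changes only through the explicit dependence of the potential on time.
\end{rem}

\begin{rem}
The argument can be written without dividing by $\theta$. It then covers vanishing initial parameters, and also the relaxed conditions $\theta'\leq\beta$, $\Upsilon'\leq2\beta D$ considered in \cite[Remark 4.2]{Luo}. Indeed, $\nabla f(0)=H(\wh u)=0$, so convexity gives $\dual{\nabla f(v),v}\geq f(v)\geq0$ for $v:=u-\wh u$. Hence
\[
\Big(\frac12\nm w_\Upsilon^2\Big)'\leq\dual{\Upsilon w'+\beta\Gamma w,w}
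=-\dual{\nabla f(v),\beta v+\theta v'}\leq-\big(\theta f(v)\big)'.
\]
\end{rem}

\section{The Rescaled IC-PDPS ODE}\label{sec:res}
For $\beta=\theta$ we have $\theta(t)=\theta_0e^t$, and Theorem~\ref{thm:main} yields
\[
0\leq\wh{\mathcal L}(x(t),\wh y)-\wh{\mathcal L}(\wh x,y(t))\leq\frac{\E_0}{\theta_0}\,e^{-t}.
\]
To pass to the gap of the original Lagrangian, set
\[
\E^\sharp:=\theta\big[\mathcal L(x,\wh y)-\mathcal L(\wh x,y)\big]+\frac12\nm{z-\wh u}_\Upsilon^2
=\E+\frac\theta2\nm{u-\wh u}_D^2 .
\]
This is the function displayed in \cite[Section 1.4.2]{Luo}, and it can increase. For example, take $X=Y=\mathbb R$, $G(x)=x^2/2$, $F^*(y)=y^2/2$ and $K=\gamma=\rho=1$. Then $\wh u=0$ and $f\equiv0$, so $\E$ is constant. If $u_0=0\neq z_0$, then $\E^\sharp(t)>\E^\sharp_0$ for small $t>0$. Nevertheless, $\E^\sharp$ is always bounded.

\begin{cor}\label{cor:gap}
Along every $C^1$ solution of \eqref{eq:ode} with $\beta>0$, we have $\E^\sharp(t)\leq\E_0^\sharp+2\E_0$. In particular, $\mathcal L(x,\wh y)-\mathcal L(\wh x,y)\leq3\E_0^\sharp/\theta$, which is $O(e^{-t})$ for the rescaled model.
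\end{cor}

\begin{proof}
Since $f\geq0$ and $\Upsilon=\Upsilon_0+2(\theta-\theta_0)D$, Theorem~\ref{thm:main} gives $(\theta-\theta_0)\nm w_D^2\leq\E_0$. Integrating $q'=\theta'w$ and applying the Cauchy--Schwarz inequality, we get
\[
\nm q_D\leq\theta_0\nm{u_0-\wh u}_D+2\sqrt{\E_0(\theta-\theta_0)}
\leq\sqrt\theta\,\Big(\theta_0\nm{u_0-\wh u}_D^2+4\E_0\Big)^{1/2}.
\]
Thus $\frac\theta2\nm{u-\wh u}_D^2\leq\frac{\theta_0}2\nm{u_0-\wh u}_D^2+2\E_0$. Now add $\E\leq\E_0$.
\end{proof}

\section{The Intrinsic IC-PDPS ODE}\label{sec:int}
Let $\beta=\sqrt{\phi\psi}$ and denote time by $s$. By Theorem~\ref{thm:main} and Corollary~\ref{cor:gap}, both gaps are $O(1/\theta(s))$, so it remains to find $\theta$. Put
\[
a:=\sqrt{\phi_0\psi_0},\qquad b:=\gamma\psi_0+\rho\phi_0,\qquad\kappa:=2\sqrt{\gamma\rho}.
\]
The inequality of arithmetic and geometric means gives $b\geq\kappa a$. In this notation, the lower bound for $\theta$ stated in \cite[Theorem 5.1]{Luo} is
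\[
B(s):=\frac{as}{\sqrt3}+\frac{bs^2}6+\theta_0e^{\kappa s/\sqrt3}.
\]

\begin{thm}\label{thm:theta}
For the intrinsic model and all $s\geq0$,
\begin{equation}\label{eq:theta}
\theta(s)-\theta_0=a\,\frac{\sinh\kappa s}{\kappa}+b\,\frac{\cosh\kappa s-1}{\kappa^2}
\geq\max\Big\{as+\frac{bs^2}2,\ a\,\frac{e^{\kappa s}-1}\kappa\Big\},
\end{equation}
where the quotients are read as limits if $\kappa=0$. Moreover, $\theta\geq B$ on $[0,\infty)$ if and only if
\begin{equation}\label{eq:cond}
\kappa\theta_0\leq(\sqrt3-1)\,a .
\end{equation}
\end{thm}

\begin{proof}
Differentiating $\beta^2=\phi\psi$ gives $\beta'=\gamma\psi+\rho\phi$, and hence $\beta''=\kappa^2\beta$. Solving this linear equation with $\beta(0)=a$, $\beta'(0)=b$, and integrating $\theta'=\beta$, gives the equality in \eqref{eq:theta}. The derivatives of $\theta$ at $0$ are $a,\,b,\,a\kappa^2,\,b\kappa^2,\dots$, so $\theta^{(n)}(0)\geq a\kappa^{n-1}$ for all $n\geq1$. Comparing Taylor series gives the inequality.

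Next, $B(0)=\theta(0)$, and \eqref{eq:cond} says precisely that $B'(0)\leq\theta'(0)$. So \eqref{eq:cond} is necessary. If it holds, then $\kappa\theta_0\leq a$, and therefore
\[
B''(0)=\frac{b+\kappa^2\theta_0}3\leq b,\qquad
B^{(n)}(0)\leq\theta_0\kappa^n\leq a\kappa^{n-1}\quad(n\geq3).
\]
Each Taylor coefficient of $B$ is thus at most that of $\theta$, which proves sufficiency.
\end{proof}

\begin{rem}
Condition \eqref{eq:cond} is automatic when $\gamma\rho=0$. It fails for $\gamma=\rho=\phi_0=\psi_0=\theta_0=1$, where $\theta(s)=(1+e^{2s})/2$ and $\theta(1/2)<2<B(1/2)$. The discrepancy comes from the function $Q_3(s)=\theta_0(e^{\kappa s/\sqrt3}-1)$ in the proof of \cite[Theorem 5.1]{Luo}. Its derivative is $\kappa(Q_3+\theta_0)/\sqrt3$, whereas that proof uses $\kappa Q_3/\sqrt3$. The orders of growth asserted there (linear, quadratic if $\gamma+\rho>0$, and exponential if $\gamma\rho>0$) hold for all positive initial values by \eqref{eq:theta}, and the exponent improves from $\kappa/\sqrt3$ to $\kappa$.
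\end{rem}

\section{Concluding Remarks}\label{sec:end}
The two IC-PDPS models are one mechanical system run with two clocks, and their Lyapunov function is its energy. We close with two comments on scope.

\medskip\noindent{\bf Hypotheses.} The proof of Theorem~\ref{thm:main} does not use $H(\wh u)=0$, so $\E$ is nonincreasing for every reference point $\wh u\in U$. Convexity enters only through the monotonicity of the difference quotients of $f$ at the origin.

\medskip\noindent{\bf The discrete algorithm.} Like the two theorems of \cite{Luo} considered here, our theorems concern solutions of the ODEs. The passage from the algorithm to the ODEs is made in \cite{Luo} by Taylor expansion, and we claim no error estimate for it.

\appendix
\section{A Short Proof of the Step Size Estimate}\label{app}
This appendix is not needed for the results above. The Taylor expansion in \cite{Luo} relies on \cite[Lemma 4.1]{Luo}, which concerns positive sequences satisfying
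\[
\Phi_{i+1}=\Phi_i+2\gamma h_i,\qquad\Psi_{i+1}=\Psi_i+2\rho h_i,\qquad\Theta_{i+1}=\Theta_i+h_{i+1},
\]
where $h_i:=\lambda_i\Theta_i=\alpha\sqrt{\Phi_i\Psi_i}$ and $\alpha>0$. The proof there treats $\lambda_0=1$, and its bounds involve a constant $C_0\geq10$ that is estimated in a separate appendix. Viewing $h_i$ as the increments of the clock $\Theta_i$ gives the same bounds with $C_0=0$.

\begin{lem}
If $\lambda_0=1$, then $0\leq\lambda_{i+1}^{-1}-\lambda_i^{-1}\leq1$ for all $i\geq0$. Consequently,
\[
0\leq\lambda_i-\lambda_{i+1}\leq\lambda_i^2,\qquad0\leq\lambda_i/\lambda_{i+1}-1\leq\lambda_i .
\]
\end{lem}

\begin{proof}
The sequences $\Phi_i$ and $\Psi_i$ are nondecreasing, hence so is $h_i$. Therefore
\[
\lambda_{i+1}^{-1}=1+\Theta_i/h_{i+1}\leq1+\Theta_i/h_i=1+\lambda_i^{-1}.
\]
For the lower bound we argue as in \cite{Luo}. Since $\Theta_i=h_0+\dots+h_i$, we have $\Phi_{i+1}=\Phi_0+2\gamma\Theta_i$ and $\Psi_{i+1}=\Psi_0+2\rho\Theta_i$. Hence
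\[
h_{i+1}/\Theta_i=\alpha\sqrt{(2\gamma+\Phi_0/\Theta_i)(2\rho+\Psi_0/\Theta_i)}
\]
decreases with $i$, so $\lambda_{i+1}^{-1}$ increases. Finally, $\lambda_1^{-1}>1=\lambda_0^{-1}$. The two consequences follow on multiplying by $\lambda_i\lambda_{i+1}$ and by $\lambda_i$.
\end{proof}

\end{document}
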